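# A RANDOM UTILITY CHARACTERIZATION OF ACCESSIBILITY-BASED TRIP GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when logit trip distribution, combined with trip generation $G(S)$ that depends on the logsum accessibility $S$, is exactly the aggregate behavior of users who make at most $k$ trips each and maximize a utility that is linear in cost. For users who never make fewer trips when a cost falls, this holds for all measured utilities and every number of destinations if and only if $G$ is a Bernstein function of $e^{kS}$. Without that restriction on users, the condition is still sufficient, and it is necessary with $2k-1$ in place of $k$. Reproducing the linear rule $G=E+\alpha S$ of Safwat and Magnanti on the region $S>0$, with $n$ destinations, requires a bound of asymptotically $(\alpha/E)\ln n$ trips per user. On a compact convex set of costs, every smooth positive demand function with a symmetric negative definite Jacobian is exactly such an aggregate for some $k$.

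## 1. INTRODUCTION

A transportation equilibrium model is usually called behavioral when its demands can be derived from random utility theory. The convex programs of Beckmann et al. (1956) and Evans (1976) have been criticized for lacking such a derivation. Safwat and Magnanti (1988) responded with the simultaneous transportation equilibrium model (STEM). It distributes trips by a logit formula and makes their number a linear function of accessibility, the expected maximum utility of one trip. Its demand Jacobian is symmetric, and they derived an equivalent convex program. They concluded that symmetry costs less in behavioral terms than had been supposed.

Their argument raises two questions. STEM takes its accessibility measure from random utility theory, but postulates its generation rule. Which generation rules can actually arise when individuals choose the number and the destinations of their trips together? And how much does symmetry say about individual behavior? Three bodies of work bear on these questions.

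The first is the classical theory of Williams (1977), Daly and Zachary (1978) and McFadden (1981), developed further by Börsch-Supan (1990), Fosgerau et al. (2013) and Armstrong and Vickers (2015). It characterizes random utility demands by symmetry together with sign conditions on mixed derivatives. Its best known consequence is that a logsum coefficient should not exceed one. The characterization, however, concerns users who choose at most one alternative.

The second derives demand from a representative user who buys divisible quantities (Anderson et al. (1988), Oppenheim (1995), Nocke and Schutz (2017), Monardo et al. (2026)), or from a two-stage decision about frequency and destination (Hausman et al. (1995)). Representative user models are strictly more general than the classical ones (Feng et al. (2017)). These derivations do not say whether individuals who know their own preferences, and who make whole trips, could produce the demand.

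The third lets each individual choose several items (Hendel (1999), Bhat (2005), Gentzkow (2007)). It supplies particular models for estimation. To our knowledge it has not produced a counterpart of the classical characterization.

We give such a counterpart for models that combine accessibility-based generation with logit distribution, assuming that utility is linear in cost. The main tool is an infinite family of inequalities satisfied by every population whose members make at most $k$ trips. For users who never travel less when a cost falls, these inequalities identify exactly the generation rules that are valid for every number of destinations. For arbitrary users they determine the least possible $k$ within a factor of two. They also give the asymptotically sharp number of trips that STEM requires. A separate construction shows that smooth, positive, symmetric demand with a definite Jacobian always has an exact random utility derivation on a compact convex set.

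Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs. Section 5 treats common generation rules, modal split and small changes in cost, and Section 6 concludes.

## 2. A MULTIPLE TRIP RANDOM UTILITY MODEL

Demand in STEM separates by origin, so we consider one origin. We use the following notation:

- $n$, the number of destinations;
- $V_j=A_j-\theta u_j$, the measured utility of a trip to $j$, where $A_j$ is its attraction, $u_j$ is the travel cost and $\theta>0$;
- $V=(V_1,\dots,V_n)\in\mathbb R^n$, the argument of all demand functions;
- $x$, a *plan*, that is, a vector of nonnegative integers giving a user's trips to each destination;
- $|x|=\sum_jx_j$, and $X_k$, the set of plans with $|x|\le k$;
- $e_j$, the unit vectors, and $\mathbf 1$, the vector of ones, with the conventions $e_0=0$ and $V_0=0$;
- $H_m=1+\frac12+\dots+\frac1m$;
- $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

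### 2.1 USERS

A *$k$-trip user* is a function $v:X_k\to\mathbb R\cup\{-\infty\}$ that is not identically $-\infty$. The user chooses a plan that attains
$$w_v(V)=\max_{x\in X_k}\,[\,v(x)+x\cdot V\,].$$
The unobserved utility $v$ is arbitrary. It may express satiation, compulsory trips, or trips that are worthwhile only in combination.

Let $N_v(V)$ be the largest $|x|$ among optimal plans. Then $N_v(V+\tau\mathbf 1)$ is the right derivative of the convex function $\tau\mapsto w_v(V+\tau\mathbf 1)$, so it is nondecreasing in $\tau$.

We call the user *regular* if $N_v$ is nondecreasing in each $V_j$ separately. This is a price version of the law of aggregate demand of Hatfield and Milgrom (2005). Every one-trip user is regular.

### 2.2 AGGREGATE DEMAND

A *population* is a family of users indexed measurably by a $\sigma$-finite measure space with measure $\mu$. We allow infinite mass so that trip generation can be unbounded. The total number of trips is $N(V)=\int N_v(V)\,d\mu$.

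The population *generates* a demand function $T$ on an open set if, at each $V$ in the set, almost every user has a unique optimal plan $x_v(V)$ and
$$T(V)=\int x_v(V)\,d\mu .$$
We call $T$ *$k$-trip rational* on the set if some population of $k$-trip users generates it there.

For a population of finite mass, we call
$$W(V)=\text{constant}+\int[w_v(V)-w_v(0)]\,d\mu$$
a *$k$-trip surplus*. This class is closed under nonnegative mixtures of finite total mass, translations of $V$, and positive rescalings of $V$.

The right and left partial derivatives of $W$ in $V_j$ are the integrals of the largest and the smallest optimal $x_j$. Hence the population generates $\nabla W$ on any open set where $W$ is differentiable.

### 2.3 ACCESSIBILITY, TRIP GENERATION AND TRIP DISTRIBUTION

Accessibility and the logit shares are
$$S(V)=\ln\sum_je^{V_j},\qquad P_j(V)=e^{V_j-S(V)}.$$
A continuous *generation rule* $G:\mathbb R\to[0,\infty)$ defines, for each $n$, the combined model
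$$T(V)=G(S(V))\,P(V).\tag{2.1}$$
STEM is the case $G(S)=E+\alpha\max(0,S)$, with $E,\alpha>0$.

### 2.4 COMPLETELY MONOTONE AND BERNSTEIN FUNCTIONS

A smooth function $f$ on $(0,\infty)$ is *completely monotone* (CM) if $(-1)^mf^{(m)}\ge0$ for all $m\ge0$. A *Bernstein function* is a nonnegative function whose derivative is CM. We use these standard facts (Schilling et al. (2012), Chapters 1, 3 and 4).

- Both classes are closed under pointwise limits and nonnegative mixtures, provided the result is finite.
- Products of CM functions are CM.
- If $B$ is a positive Bernstein function, then $f\circ B$ is CM when $f$ is CM, and Bernstein when $f$ is Bernstein.
- The Bernstein functions are exactly the functions
$$B(s)=a+bs+\int_{(0,\infty)}(1-e^{-\lambda s})\,\nu(d\lambda),\tag{2.2}$$
where $a,b\ge0$ and the measure $\nu$ satisfies $\int\min(1,\lambda)\,\nu(d\lambda)<\infty$.

We say that $g(t)$ is CM (or Bernstein) *in $t^k$* if $s\mapsto g(s^{1/k})$ has that property.

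## 3. EQUIVALENT CONDITIONS FOR UTILITY MAXIMIZATION

Let $\mathcal B_k$ be the set of rules $G(S)=B(e^{kS})$ with $B$ a Bernstein function. These sets increase with $k$. By (2.2), a rule in $\mathcal B_k$ consists of a constant, an exponential, and a mixture of smooth steps whose width in $S$ is of order $1/k$.

**THEOREM 3.1 (CHARACTERIZATION).** *Let $G$ be a generation rule and let $k\ge1$.*

*(a) The model (2.1) is generated on $\mathbb R^n$ by regular $k$-trip users for every $n$ if and only if $G\in\mathcal B_k$.*

*(b) If (2.1) is $k$-trip rational on $\mathbb R^n$ for every $n$, with or without regularity, then $t^{-k}G(\ln t)$ is CM in $t^k$, and $G\in\mathcal B_{2k-1}$.*

Thus, with no regularity assumption, a rule admits a bound on trips that is independent of $n$ exactly when it lies in $\bigcup_k\mathcal B_k$. The case $k=1$ follows from the classical sign conditions, and complete monotonicity appears in that setting in Armstrong and Vickers (2015). The new content is $k\ge2$, where those sign conditions need not hold.

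The STEM rule lies in no $\mathcal B_k$, if only because of its kink at $S=0$. The next theorem shows that a difficulty remains when the kink is disregarded. For $n\ge2$, let $\kappa(n)$ be the least $k$ for which STEM demand is $k$-trip rational on $\{V\in\mathbb R^n:S(V)>0\}$.

**THEOREM 3.2 (TRIPS REQUIRED BY STEM).** *Fix $E,\alpha>0$.*

*(a) $\kappa(n)=1$ if and only if $E\ge\alpha H_{n-1}$.*

*(b) If $kE/\alpha\ge2+\ln\big(4n\ln(4k)\big)$, then $\kappa(n)\le k$, and regular users suffice.*

*(c) $\kappa(n)/\ln n\to\alpha/E$ as $n\to\infty$.*

The last theorem concerns demand functions of any form. Define the cone
$$\mathcal C_k=\Big\{\sum_{x,x'\in X_k}c_{xx'}(x-x')(x-x')^{\mathsf T}:\ c_{xx'}\ge0\Big\}.$$
Cones of this kind go back to Motzkin and Wasow (1953). Note that a Jacobian is positive definite with respect to $V$ exactly when it is negative definite with respect to costs.

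**THEOREM 3.3 (SYMMETRY).**

*(a) If $T$ is continuously differentiable and $k$-trip rational on an open set, then $\nabla T\in\mathcal C_k$ there. In particular, $\nabla T$ is symmetric and positive semidefinite.*

*(b) Let $Q\subset\mathbb R^n$ be compact and convex. Suppose that, on a neighborhood of $Q$, the function $T$ is of class $C^n$, has positive components, and has a symmetric positive definite Jacobian. Then for some $k$, a population of $k$-trip users with finite mass generates $T$ on a neighborhood of $Q$.*

Symmetry and definiteness are the properties from which Safwat and Magnanti obtain their convex program. Under the hypotheses of (b), the same properties give an exact derivation from individual choices of whole trips.

## 4. DERIVATION OF THE THEOREMS

We first prove a statement about random sets and translate it into restrictions on demand. The three theorems then follow in order.

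Let $U$ be a finite set with rates $r_a>0$. Let $Y_t\subseteq U$ contain each $a$ independently with probability $1-e^{-r_at}$. A set *avoids* a family $\mathcal F$ of subsets of $U$ if it contains no member of $\mathcal F$. Write $I_{\mathcal F}(t)=\Pr(Y_t\text{ avoids }\mathcal F)$.

**PROPOSITION 4.1.** *Let $K\ge1$, and suppose that every member of $\mathcal F$ has at most $K$ elements.*

*(a) $I_{\mathcal F}(t)$ is CM in $t^K$.*

*(b) If $|F_0|\le K$, then $t^{-K}\Pr(F_0\subseteq Y_t\text{ and }Y_t\text{ avoids }\mathcal F)$ is CM in $t^K$.*

The proof combines the differentiation formula of Russo (1981) with a decomposition by the first satisfied term, a device familiar from Håstad (1986).

**PROOF:** Put $s=t^K$. The functions
$$t^{-i}\ (i\ge0),\qquad e^{-rt},\qquad \frac{1-e^{-rt}}t=\int_0^re^{-zt}\,dz\tag{4.1}$$
are CM in $s$, because $s^{1/K}$ is a Bernstein function.

Let $\mathcal M_m$ be the set of smooth functions $f(s)$ with $(-1)^if^{(i)}\ge0$ for $0\le i\le m$. By Leibniz's rule it is closed under sums and products. We show by induction on $m$ that it contains $I_{\mathcal F}$ for all admissible families at once. The case $m=0$ is clear.

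Call $a$ *pivotal* if $Y_t\setminus\{a\}$ avoids $\mathcal F$ and $Y_t\cup\{a\}$ does not. Since $I_{\mathcal F}$ is affine in each inclusion probability,
$$-\frac{dI_{\mathcal F}}{dt}=\sum_ar_ae^{-r_at}\Pr(a\text{ is pivotal}).$$

Order $\mathcal F$, and split the pivotal event according to the first member $F$ contained in $Y_t\cup\{a\}$. Necessarily $a\in F$. The part belonging to $F$ is the event that $F\setminus\{a\}\subseteq Y_t$ and that $Y_t$ avoids
$$\mathcal F_{a,F}=\{F'\setminus F:\ F'\in\mathcal F,\text{ and either }a\notin F'\text{ or }F'\text{ precedes }F\}.$$
The members of this family have at most $K$ elements and are disjoint from $F$. Using independence and $ds/dt=Kt^{K-1}$, we obtain
$$-\frac{dI_{\mathcal F}}{ds}=\frac1K\sum_{F\in\mathcal F}\sum_{a\in F}r_ae^{-r_at}\;t^{|F|-K}\prod_{b\in F\setminus\{a\}}\frac{1-e^{-r_bt}}t\;\cdot I_{\mathcal F_{a,F}}(t).$$
By (4.1) and the induction hypothesis, the right side lies in $\mathcal M_m$. Hence $I_{\mathcal F}\in\mathcal M_{m+1}$, which proves (a).

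The function in (b) equals
$$t^{|F_0|-K}\prod_{b\in F_0}\frac{1-e^{-r_bt}}t\;\cdot I_{\{F\setminus F_0\,:\,F\in\mathcal F\}}(t),$$
which is a product of CM functions of $s$. □

Now let $\Phi$ be a distribution function that is continuous or has finite support. For $t>0$, let $V(t)$ have independent components with distribution function $\Phi^t$. When $t$ is an integer, each destination offers the best of $t$ independent draws.

**PROPOSITION 4.2.** *For a population of $k$-trip users, let $g_\tau(t)=\mathbb E\,N(V(t)+\tau\mathbf 1)$, and assume that these values are finite.*

*(a) $t^{-k}g_0(t)$ is CM in $t^k$.*

*(b) If the users are regular, then $g_0(t)$ is Bernstein in $t^k$.*

*(c) For $\tau>0$ and $K=2k-1$, the function $t^{-K}[g_\tau(t)-g_0(t)]$ is CM in $t^K$.*

**PROOF:** By Tonelli's theorem and closure under mixtures, it suffices to treat one user $v$.

We may also assume finite support. If $\Phi$ is continuous, round each $V_j(t)$ by nondecreasing finite-valued maps that converge to the identity. The rounded variables again have distribution functions of the form $\Phi_m^t$. The bounded function $N_v$ is locally constant off finitely many hyperplanes, which have probability zero. The expectations therefore converge.

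Let the support be $z_0<\dots<z_l$. Take $U=\{(j,i):1\le j\le n,\ 1\le i\le l\}$, and give $(j,i)$ the rate $\ln[\Phi(z_i)/\Phi(z_{i-1})]$. For $Y\subseteq U$, let $V_j[Y]$ be the largest $z_i$ with $(j,i)\in Y$, or $z_0$ if there is none. Then $\Pr(V_j[Y_t]\le z_i)=\Phi(z_i)^t$, so $V[Y_t]$ has the distribution of $V(t)$.

An *option* $o$ is a plan $x$ with $v(x)>-\infty$, together with a level $i(j)\in\{0,\dots,l\}$ for each destination that $x$ visits. It has

- *size* $|x|$,
- *value* $v(x)+\sum_jx_jz_{i(j)}$, and
- *requirement* $F(o)=\{(j,i(j)):i(j)\ge1\}$.

The option is *available* if $F(o)\subseteq Y$. Note that $|F(o)|$ is at most the size of $o$. Rank the options by value, breaking ties first toward larger size and then in a fixed order. The best available option $o(Y)$ has size $N_v(V[Y])$.

(a) We have $o(Y)=o$ exactly when $F(o)\subseteq Y$ and $Y$ avoids the requirements of all options ranked above $o$. Apply Proposition 4.1(b), multiply by the size of $o$, and sum over $o$.

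(b) By regularity, the event $N_v(V[Y])\ge m$ is preserved when $Y$ is enlarged. If it holds for $Y$, it also holds for the subset $F(o(Y))$, where the same option is best. Its minimal sets therefore form a family $\mathcal F_m$ of sets with at most $k$ elements. Thus $g_0=\sum_{m=1}^k(1-I_{\mathcal F_m})$, and Proposition 4.1(a) applies.

(c) Adding $\tau'$ to every $V_j$ raises the value of each option by $\tau'$ times its size. The right-continuous step function $\tau'\mapsto N_v(V[Y]+\tau'\mathbf 1)$ can jump only where two options of different sizes have equal value. These points form a finite set that does not depend on $Y$.

At such a point, let $o^+$ and $o^-$ be the best available options when ties are broken toward larger and toward smaller size, respectively. The jump is the difference of their sizes. For a specified pair with a positive difference, the event that this pair occurs says that $Y$ contains $F(o^+)\cup F(o^-)$ and avoids a certain family of requirements. The union has at most $k+(k-1)$ elements. Apply Proposition 4.1(b), multiply by the jump, and sum over the pairs and over the points in $(0,\tau]$. □

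**PROOF OF THEOREM 3.1:**

*Necessity.* Suppose that (2.1) is $k$-trip rational for every $n$. Then $N(V)=G(S(V))$, so $G$ is nondecreasing by Section 2.1.

Fix $L>0$. For $n>1/L$, let $\Phi$ put mass $e^{-1/L}$ at $\ln(1/n^2)$ and the remaining mass at $\ln(L/n)$. Then $e^{S(V(t))}\le L$. By the law of large numbers, $e^{S(V(t))}$ converges in probability to $L(1-e^{-t/L})$ as $n\to\infty$. Bounded convergence gives
$$\lim_{L\to\infty}\lim_{n\to\infty}g_\tau(t)=\lim_{L\to\infty}G\big(\tau+\ln[L(1-e^{-t/L})]\big)=G(\tau+\ln t).$$

The conclusions of Proposition 4.2 pass to these limits. Part (b) gives $G\in\mathcal B_k$ for regular users. For arbitrary users, part (a) shows that $t^{-k}G(\ln t)$ is CM in $t^k$, so $G$ is smooth. Dividing part (c) by $\tau$ and letting $\tau\downarrow0$ shows that $t^{-K}G'(\ln t)$ is CM in $t^K$. This function is $K$ times the derivative of $G(\ln t)$ with respect to $t^K$. Hence $G\in\mathcal B_{2k-1}$.

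*Sufficiency.* Let $G(S)=B(s)$, where $s=e^{kS}$ and $B$ is given by (2.2). For a list $\ell=(j_1,\dots,j_k)$ of destinations, with repetitions allowed, put $x(\ell)=e_{j_1}+\dots+e_{j_k}$. Expanding $(\sum_je^{V_j})^k$ and differentiating gives
$$\sum_\ell e^{x(\ell)\cdot V}=s,\qquad\sum_\ell x(\ell)\,e^{x(\ell)\cdot V}=ksP(V).$$

Let the $\zeta_\ell$ be independent standard Gumbel variables. As in the usual derivation of the logit model, $\max_\ell[\zeta_\ell+x(\ell)\cdot V]$ has distribution function $\exp(-se^{-z})$. It is independent of the maximizing list, which equals $\ell$ with probability $e^{x(\ell)\cdot V}/s$.

We form three groups of users. Plans that are not mentioned have value $-\infty$.

1. Given $\lambda>0$, let $v(0)=0$, and let $v(x)=\ln\lambda+\max\{\zeta_\ell:x(\ell)=x\}$ for $|x|=k$. A unit mass of these users demands $k(1-e^{-\lambda s})P$.
2. Take the same users with $\lambda=1$, but set $v(0)=-\infty$. A unit mass demands $kP$.
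3. For each $\ell$, let $v(0)=0$ and $v(x(\ell))=z$, with $z$ spread over $\mathbb R$ by the measure $e^{-z}dz$. The mass that travels is $e^{x(\ell)\cdot V}$. All lists together demand $ksP$.

Weight the groups by $\nu(d\lambda)/k$, $a/k$ and $b/k$. The total demand is $B(s)P$, and ties have measure zero. Each user makes $k$ trips if the utility of the best $k$-trip plan reaches $v(0)$, and none otherwise. All users are therefore regular. □

For Theorem 3.2 we need a supply of one-trip populations. The next proposition uses the representation of multiply monotone functions of Williamson (1956), in the probabilistic form of McNeil and Nešlehová (2009).

**PROPOSITION 4.3.** *Let $n\ge2$ and $h\in C^n[1,\infty)$. Suppose that $0\le(-1)^{m-1}h^{(m)}(y)\le Cy^{-m}$ for some constant $C$ and all $1\le m\le n$, and that*
$$h(1)\ge\sum_{m=1}^{n-1}\frac{|h^{(m)}(1)|}{m!}.\tag{4.2}$$
*Then $h(e^S)P$ is one-trip rational on $\{S>0\}$.*

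**PROOF:** Write $y=e^S$, and let $\pi$ be uniform on the simplex $\{\pi\ge0:\sum_j\pi_j=1\}$. A user of type $r\ge1$ has $v(0)=0$ and $v(e_j)=-\ln(r\pi_j)$.

For $c\ge0$, the user's maximum utility is at most $c$ exactly when $\pi_j\ge e^{V_j-c}/r$ for all $j$. This event has probability $(1-ye^{-c}/r)_+^{n-1}$. The expected surplus is therefore
$$\int_0^\infty\big[1-(1-e^{S-c}/r)_+^{n-1}\big]\,dc,$$
whose gradient is $[1-(1-y/r)_+^{n-1}]\,P$.

Give the types the density $r^{n-1}|h^{(n)}(r)|/(n-1)!$. They generate $\tilde h(y)P$, where
$$\tilde h(y)=\int_1^\infty\big[r^{n-1}-(r-y)_+^{n-1}\big]\frac{|h^{(n)}(r)|}{(n-1)!}\,dr .$$
The integrand is $O(r^{-2})$, so the integral is finite. For $y\ge1$, repeated integration by parts gives
$$\tilde h'(y)=\int_y^\infty\frac{(r-y)^{n-2}}{(n-2)!}\,|h^{(n)}(r)|\,dr=h'(y).$$

The function $\tilde h$ is of class $C^{n-1}$. On $[0,1]$ it is a polynomial of degree at most $n-1$ that vanishes at $0$. Expanding this polynomial about $1$ shows that $\tilde h(1)$ equals the right side of (4.2).

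Hence $h-\tilde h$ is a nonnegative constant on $[1,\infty)$. We complete the population with that mass of logit users who always make one trip. □

**PROOF OF THEOREM 3.2:** Induction on $m$ gives
$$(-1)^m\frac{d^m}{dy^m}\,\frac{\rho+\ln y}y=m!\,y^{-m-1}(\rho+\ln y-H_m).\tag{4.3}$$

*One trip.* If $E\ge\alpha H_{n-1}$, Proposition 4.3 applies to $h(y)=E+\alpha\ln y$.

Conversely, fix $V_1$ and consider a one-trip user. The indicator that $e_1$ is the unique optimal plan is a product of nonnegative nonincreasing functions of the separate variables $V_2,\dots,V_n$. This gives the classical condition $(-1)^{n-1}\partial_2\cdots\partial_nT_1\ge0$.

In STEM, $T_1=e^{V_1}(E+\alpha\ln y)/y$ with $y=\sum_je^{V_j}$. By (4.3), the condition reads
$$E+\alpha S\ge\alpha H_{n-1}.\tag{4.4}$$
Letting $S\downarrow0$ proves (a).

*Upper bound.* Put $\lambda=4n\ln(4k)$ and $\eta=\alpha/(nk)$. Write $E+\alpha\ln y=h_0(y)+h(y)$, where
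$$h_0(y)=\frac{\alpha-\eta}k\int_0^{\lambda y^k}\frac{1-e^{-z}}z\,dz .$$
The function $h_0$ is Bernstein in $y^k$. By Theorem 3.1, regular $k$-trip users generate $h_0(e^S)P$. It remains to check that $h$ satisfies the hypotheses of Proposition 4.3.

We have $h'(y)=\eta/y+(\alpha-\eta)\psi(y)$, where $\psi(y)=e^{-\lambda y^k}/y$. Let $y\ge1$, and let $z$ be complex with $|z-y|\le y/(4k)$. Then
$$|(z/y)^k-1|\le e^{1/4}-1<\tfrac12 .$$
So $\operatorname{Re}z^k\ge\frac12$ and $|\psi(z)|\le2e^{-\lambda/2}/y$. For $0\le m\le n-1$, Cauchy's estimate gives
$$\alpha|\psi^{(m)}(y)|\le2\alpha\,(4k)^{m-2n}\,m!\,y^{-m-1}\le\eta\,m!\,y^{-m-1}.$$
The last expression is the absolute value of the $m$th derivative of $\eta/y$. Therefore
$$0\le(-1)^{m-1}h^{(m)}(y)\le2\eta\,(m-1)!\,y^{-m}\qquad(1\le m\le n).$$

The right side of (4.2) is thus at most $2\eta H_{n-1}\le\alpha/k$. Also $h_0(1)\le(\alpha/k)(1+\ln\lambda)$, so the hypothesis of (b) gives $h(1)\ge\alpha/k$. This proves (b). It follows that $\limsup\kappa(n)/\ln n\le\alpha/E$.

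*Lower bound.* Fix $0<\sigma<1$ and $\delta>0$. The positive constants $c$ and $C$ below depend only on $\sigma,\delta,E,\alpha$. Let $k=\kappa(n)$, which is at most $n$ for large $n$, and take a population of $k$-trip users that generates STEM on $\{S>0\}$.

Let $\xi_1,\dots,\xi_n$ be independent exponential variables with mean one. Define
$$\Lambda=\frac1n\sum_j\xi_j^{-\sigma},\qquad Z=\ln\Lambda-\mathbb E\ln\Lambda,$$
$$V_j(t)=\sigma\ln(t/\xi_j)+\delta-\ln n-\mathbb E\ln\Lambda .$$
The $V_j(t)$ are independent with distribution function $\Phi^t$, where $\Phi$ is a Gumbel distribution. Moreover,
$$S(V(t))=\sigma\ln t+\delta+Z.$$

The mean $\bar\Lambda=\mathbb E\,\xi_1^{-\sigma}$ is finite, and Jensen's inequality gives $Z\ge\ln(\Lambda/\bar\Lambda)$. Chernoff's bound for the lower tail of a sum of nonnegative variables then gives $\Pr(Z\le-\delta)\le e^{-2cn}$. Since $\ln\Lambda\ge-(\sigma/n)\sum_j\ln\xi_j$, the moment $\mathbb E\,Z_-^2$ is bounded uniformly in $n$.

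We know that $N=E+\alpha S$ when $S>0$. Monotonicity in the direction $\mathbf 1$ gives $0\le N\le E$ when $S\le0$. In particular, the expectations in Proposition 4.2 are finite. For $t\ge1$,
$$\big|N(V(t))-E-\alpha S(V(t))\big|\le(E+\alpha Z_-)\,1_{\{Z\le-\delta\}}.$$
Take expectations and apply the Cauchy–Schwarz inequality. The function $f(s)=g_0(s^{1/k})/s$ satisfies
$$\Big|f(s)-\frac{\alpha\sigma}k\cdot\frac{\rho+\ln s}s\Big|\le Ce^{-cn}\quad(s\ge1),\qquad\text{where }\rho=\frac{k(E+\alpha\delta)}{\alpha\sigma}.\tag{4.5}$$

Let $M=\lfloor cn/3\rfloor$, and let $\Delta$ be the forward difference with step $1/M$. By Proposition 4.2(a), $f$ is CM, so $(-1)^M\Delta^Mf(1)\ge0$.

Suppose that $H_M\ge\rho+2$. By (4.3) and the mean value theorem for differences, there is a $y\in[1,2]$ such that
$$(-1)^M\Delta^M\,\frac{\rho+\ln s}s\Big|_{s=1}=\frac{M!}{M^M}\,y^{-M-1}(\rho+\ln y-H_M)\le-e^{-M}2^{-M-1}.$$
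The error in (4.5) contributes at most $2^MCe^{-cn}$ to the difference. Therefore
$$\frac{\alpha\sigma}{2n}\le\frac{\alpha\sigma}{2k}\le C(4e)^Me^{-cn}\le Ce^{-cn/5},$$
which is false for large $n$.

Hence $\rho>H_M-2=\ln n-O(1)$, and
$$\liminf_{n\to\infty}\frac{\kappa(n)}{\ln n}\ge\frac{\alpha\sigma}{E+\alpha\delta}.$$
Letting $\sigma\uparrow1$ and $\delta\downarrow0$ proves (c). □

Theorem 3.3 rests on the fact that a small smooth error, of either sign, can be absorbed exactly by two-trip users. For $L>0$, let
$$q_L(V)=\sum_{0\le i<j\le n}\int_{-2L}^{2L}\max(V_i-c,\,V_j)\,dc.$$
This is a one-trip surplus, and it is a quadratic polynomial on $[-L,L]^n$.

**PROPOSITION 4.4.** *Let $R\in C^{n+1}(\mathbb R^n)$ vanish outside $[-L,L]^n$. Suppose that its derivatives of order $n+1$ are bounded in absolute value by $\varepsilon/[n(2L)^{n-1}]$. Then $R+\varepsilon q_L$ is a two-trip surplus.*

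**PROOF:** For $J\subseteq\{0,\dots,n\}$ with $|J|\ge2$, define

- $M_J(V)$, the largest $V_j$ with $j\in J$;
- $\Theta_J(V)$, the sum of the two largest;
- $\Pi_J(V)$, the sum of $\max(V_i,V_j)$ over the pairs $i<j$ in $J$.

The function $\Theta_J$ is the maximum utility of a user with plans $e_i+e_j$, so it is a two-trip surplus. We have $\Pi_J-M_J=0$ when $|J|=2$. For $|J|\ge3$,
$$(|J|-2)(\Pi_J-M_J)=\Theta_J+\sum_{i\in J}\big(\Pi_{J\setminus\{i\}}-M_{J\setminus\{i\}}\big).$$
Indeed, each pair survives $|J|-2$ of the deletions, and $\sum_iM_{J\setminus\{i\}}=(|J|-2)M_J+\Theta_J$. By induction, $\Pi_J-M_J$ is a two-trip surplus. From now on take $J=\{0,\dots,n\}$ and drop the subscript.

Let $\omega=(-1)^{n-1}\partial_1\cdots\partial_n(\partial_1+\dots+\partial_n)R$, so that $|\omega|\le\varepsilon/(2L)^{n-1}$. Almost everywhere, $\sum_j\partial_jM$ equals one minus the indicator of the negative orthant. Integrating by parts in the convolution gives
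$$(M*\omega)(V)=(-1)^n\int_{z>V}\partial_1\cdots\partial_nR(z)\,dz=R(V).$$
Consequently,
$$R+\varepsilon q_L=M*\omega_++(\Pi-M)*\omega_-+(\varepsilon q_L-\Pi*\omega_-).$$
The first two terms are two-trip surpluses.

Up to a constant, the pair $(i,j)$ contributes $\int\max(V_i-c,V_j)\,p_{ij}(c)\,dc$ to $\Pi*\omega_-$. Here $p_{ij}$ is the density of $z_i-z_j$ under the measure $\omega_-(z)\,dz$, with $z_0=0$. It is at most $\varepsilon$ and vanishes outside $[-2L,2L]$. The third term is therefore a one-trip surplus. □

**PROOF OF THEOREM 3.3:**

*Necessity.* A user's plan is constant on the cells of a polyhedral subdivision. The wall between the cells of $x$ and $x'$ has normal $x-x'$ (see Baldwin and Klemperer (2019) for this geometry). For a smooth $\varphi\ge0$ with compact support in the given open set, the divergence theorem yields
$$-\int x_v\,\nabla\varphi^{\mathsf T}\,dV=\sum_{\text{walls}}\frac{(x-x')(x-x')^{\mathsf T}}{\|x-x'\|}\int_{\text{wall}}\varphi\ \in\ \mathcal C_k.$$
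The cone is finitely generated and hence closed. Integrating over the population gives $\int\varphi\,\nabla T\,dV\in\mathcal C_k$. Letting $\varphi$ concentrate at a point proves (a).

*Sufficiency.* Let $Q_r$ be the set of points within distance $r$ of $Q$. Choose $r$ so that the hypotheses hold near $Q_{3r}$, and choose $L$ with $Q_{3r}\subset(-L,L)^n$. By symmetry, $T=\nabla W$ near $Q_{3r}$ for some $W\in C^{n+1}$. Fix $\varepsilon>0$ so small that $W_1=W-\varepsilon q_L$ is convex and has positive gradient on $Q_{3r}$.

On this set, $W_1$ can be approximated uniformly by a maximum $p$ of finitely many affine functions with nonnegative rational slopes. To obtain $p$, take tangent planes and round their slopes. If $d$ is a common denominator of the slopes, then $dp$ is the maximum utility of a single user. Thus $p$ is a $k$-trip surplus for some $k\ge2$. So is $p*\varphi$, for any smooth probability density $\varphi$ supported within distance $r$ of the origin.

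Fix a smooth cutoff $\chi$ that equals one on $Q_r$ and is supported in the interior of $Q_{2r}$. First choose $\varphi$ so that $W_1*\varphi$ is close to $W_1$ in $C^{n+1}(Q_{2r})$. With $\varphi$ fixed, choose $p$ so close to $W_1$ that $p*\varphi$ is close to $W_1*\varphi$ in the same norm.

For sufficiently close approximations, $R=\chi\,(W_1-p*\varphi)$ satisfies the hypothesis of Proposition 4.4. On $Q_r$ we have exactly
$$W=p*\varphi+(R+\varepsilon q_L),$$
and the right side is a $k$-trip surplus. □

## 5. PARTICULAR MODELS AND LIMITING CASES

**Logsum coefficients.** Two common generation rules are the log-linear rule and the binary logit rule,
$$G(S)=c\,e^{\beta S}\qquad\text{and}\qquad G(S)=\frac c{1+e^{-\beta(S-S_0)}},$$
with $c,\beta>0$. For either rule, (2.1) is $k$-trip rational on $\mathbb R^n$ for every $n$ if and only if
$$\beta\le k .$$
No regularity assumption is needed. If $\beta\le k$, both rules lie in $\mathcal B_k$, because $s^{\beta/k}$ and $z/(1+z)$ are Bernstein functions. If $\beta>k$, the positive function $e^{-kS}G(S)$ tends to zero as $S\to-\infty$, whereas Theorem 3.1(b) requires it to be nonincreasing. The familiar bound of one on this coefficient is thus the one-trip case of a general bound.

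**A smooth version of STEM.** The rule
$$G(S)=E+\frac\alpha k\ln(1+e^{kS})$$
lies in $\mathcal B_k$ and differs from the STEM rule by at most $(\alpha\ln2)/k$. Its demand is the gradient of a convex function. Regular $k$-trip users generate this demand for any number of destinations, and STEM is its limit as $k\to\infty$.

**Modal split.** Let the alternatives be destination and mode pairs, and replace the logsum by a differentiable function of the form
$$S(V)=\ln\mathbb E\max_j\gamma_je^{V_j},$$
where the random variables $\gamma_j\ge0$ have finite positive means. By the representation of de Haan (1984), this covers nested logit and the other generalized extreme value models of McFadden (1978). For every $G\in\mathcal B_k$, regular $k$-trip users generate $G(S)\nabla S$.

To see this, consider points $(z,\gamma^1,\dots,\gamma^k)$, where $z$ has measure $e^{-z}dz$ and the $\gamma^i$ are independent copies of $\gamma$. A point gives the list $\ell=(j_1,\dots,j_k)$ the value $z+\sum_i\ln\gamma^i_{j_i}$. After $x(\ell)\cdot V$ is added, the points whose best list has utility above $c$ have measure $e^{kS-c}$.

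In groups 1 and 2 of the proof of Theorem 3.1, replace $\zeta_\ell$ by the largest value given to $\ell$ by a Poisson process of such points. As group 3, use the points themselves with $v(0)=0$. Only a finite mass of these users travels while $V$ stays in a bounded set. The surplus of each group is then the same function of $S$ as before, and differentiation gives the claim.

**Small changes in cost.** In a small enough region, the higher order restrictions of the classical theory disappear once two trips are allowed.

**PROPOSITION 5.1.** *Let $k\ge2$. Suppose that $T$ is of class $C^n$ with symmetric Jacobian near $V^0$, that $T(V^0)>0$, and that $\nabla T(V^0)$ is interior to $\mathcal C_k$ among symmetric matrices. Then $T$ is $k$-trip rational near $V^0$.*

**PROOF:** Translate so that $V^0=0$, and write $T=\nabla W$ with $W(0)=0$. For a small $\varepsilon>0$,
$$\nabla T(0)-\varepsilon\nabla^2q_2(0)=\sum c_{xx'}(x-x')(x-x')^{\mathsf T},\qquad c_{xx'}\ge0.$$
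Define
$$\Psi(z)=\varepsilon q_2(z)+\sum c_{xx'}\int_{-2k}^{2k}\max(x\cdot z-c,\ x'\cdot z)\,dc .$$
On $[-1,1]^n$ this is a quadratic with Hessian $\nabla T(0)$. As $r\downarrow0$, the remainder
$$R_r(z)=r^{-2}W(rz)-r^{-1}T(0)\cdot z-\tfrac12z^{\mathsf T}\nabla T(0)z$$
tends to zero in $C^{n+1}([-2,2]^n)$.

Let $\chi$ be a smooth cutoff that equals one on $[-1,1]^n$ and is supported in $[-2,2]^n$. On the smaller cube, up to a constant,
$$r^{-2}W(rz)=(\chi R_r+\Psi)(z)+\big[r^{-1}T(0)-\nabla\Psi(0)\big]\cdot z.$$
For small $r$, the first term is a $k$-trip surplus by Proposition 4.4. The second has positive coefficients, so it is the surplus of users who each make one compulsory trip. Rescaling completes the proof. □

A symmetric, strictly diagonally dominant matrix with positive diagonal is a nonnegative combination of the matrices $e_je_j^{\mathsf T}$ and $(e_i\pm e_j)(e_i\pm e_j)^{\mathsf T}$. Such matrices form an open set, so they are interior to $\mathcal C_2$.

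When $E\ge\alpha$ and $S>0$, the STEM Jacobian $G\operatorname{diag}(P)-(G-\alpha)PP^{\mathsf T}$ is of this type, with margin $\alpha P_j$ in row $j$. Two trips therefore suffice near each such point. By (4.4), one trip fails near every point where $G<\alpha H_{n-1}$. By Theorem 3.2, a single population for the whole region needs about $(\alpha/E)\ln n$.

## 6. SUMMARY AND CONCLUSIONS

For utility that is linear in cost, and for users who never make fewer trips when a cost falls, we have found all generation rules that can accompany logit distribution with at most $k$ trips per user and any number of destinations. They are the Bernstein functions of $e^{kS}$. For arbitrary users, the same classes determine the least bound on trips within a factor of two.

The results support the view of Safwat and Magnanti that convex programming and individual behavior are compatible. Under the smoothness, positivity and definiteness assumptions of Theorem 3.3, symmetric demand is exactly a random utility demand on compact convex sets. STEM itself is one on $\{S>0\}$, although the number of trips that it requires of some users grows logarithmically with the number of destinations. That growth concerns exact reproduction. The smooth rule of Section 5 approximates STEM with a bound that does not depend on $n$.

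We have not determined whether $2k-1$ can be replaced by $k$ in Theorem 3.1(b). Nor have we found, for a fixed $k\ge2$, a global characterization of demand functions that are not of the form (2.1).
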